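# Extended ASP Tableaux and the Minimum Number of Cuts for Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Extended ASP Tableaux [Järvisalo & Oikarinen, TPLP 2008], redundant rules defining new atoms may be added to a normal logic program before it is refuted. We study how far such rules, one for each new atom, can reduce the number of cuts, that is, of branching decisions. For an unsatisfiable program with $v$ atoms and rule bodies, the minimum lies between $\tau-1$ and $\tau+2v$, where $\tau$ is a covering number that refers only to propagation in the original program. Every unsatisfiable tight program has a proof with at most $3v$ cuts, although the extension may be exponentially large. Extended Resolution proofs can be simulated in polynomial length with a number of cuts linear in the number of input clauses and variables, extension variables included, however long the proof is. For the pigeonhole program with $n$ holes, at least $n^2-4n$ cuts are needed under any extension, and $n^2+O(n^2/\log n)$ cuts suffice in a proof of polynomial length.

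**Keywords:** answer set programming, tableau method, extension rule, cut rule, proof complexity

## 1 Introduction

Solvers for answer set programming (ASP) alternate between propagation and branching. The tableau calculus of Gebser and Schaub (2006a), called ASP Tableaux below, mirrors this division: its deduction rules describe propagation, and its cut rule describes a decision. The number of decisions is a standard machine-independent measure of search effort.

Järvisalo and Oikarinen (2008) added an extension rule to this calculus, modelled on Extended Resolution (Tseitin 1968). They proved that the resulting Extended ASP Tableaux are polynomially equivalent to Extended Resolution on tight programs, and obtained polynomial-length proofs of the pigeonhole principle. Their experiments show that redundant rules can reduce the number of decisions while the running time stays level or grows. This raises the question of how far redundant rules can reduce the number of decisions.

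Their simulation of Extended Resolution spends one cut on each clause of the given proof. For general programs this gives only an exponential bound. For the pigeonhole principle, the proof of Cook (1976) can be written with $O(n^4)$ clauses, and the shorter DRAT proof of Grosof, Zhang and Heule (2022) adds $O(n^3)$ clauses. One might expect cuts to track proof length in general. The number of lines in an extended Frege proof does so, by a theorem of Statman (see Cook and Reckhow 1979). Similarly, the number of rounds in the game of Pudlák and Buss (1995) is proportional to the logarithm of the number of Frege steps.

We show that the number of cuts is instead governed by the program itself. Let $v$ be the number of atoms and bodies of an unsatisfiable program, and let each new atom be defined by one rule.

- The minimum number of cuts is between $\tau-1$ and $\tau+2v$. Here $\tau$ is the least number of propagation sequences of the original program that together exclude all assignments (Theorem 5.1).
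- For a tight program, $3v$ cuts nested to depth $\lceil\log_2v\rceil+3$ suffice, with an extension of possibly exponential size (Theorem 5.2). Both bounds are optimal up to constants (Theorem 5.6).
- An Extended Resolution proof with $w$ extension variables, for $m$ clauses over $n$ variables, can be simulated in polynomial length with $m+2n+3w$ cuts (Theorem 5.3).
- For the pigeonhole program with $n$ holes the minimum is $n^2\pm O(n)$, and $(1+o(1))n^2$ is attained in polynomial length (Theorem 5.4).

The upper bounds rest on one construction, which merges all uses of the same case distinction into a single use, even when later uses depend on the results of earlier ones.

The closest earlier work on counting cuts concerns propositional tableaux. Finger and Gabbay (2007) give a comb-shaped normal form for proofs with non-analytic cuts and relate such cuts to learning. D'Agostino, Finger and Gabbay (2013) classify inferences by the nesting depth of cuts. Beame, Kautz and Sabharwal (2004) and Buss, Hoffmann and Johannsen (2008) add variables so that clause learning can follow a given resolution proof, but the number of conflicts in these simulations grows with that proof. We know of no earlier subexponential bound on the number of cuts that holds for all tight programs.

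Sections 2 and 3 review programs and proof systems. The merging construction is given in Section 4 and applied in Section 5, where the lower bounds are also proved.

## 2 Preliminaries

### 2.1 Normal Logic Programs

A *normal logic program* $\Pi$ is a finite set of rules $h\leftarrow B$. The head $h$ is an atom or $\bot$, and the body $B$ is a set of *default literals* $a$ or ${\sim}a$. A rule with head $\bot$ is a *constraint*. We write $B^+$ for the atoms occurring positively in $B$, and $\bar l$ for the complement of a default literal $l$. A program is *unsatisfiable* if it has no stable model.

The *variables* of $\Pi$ are its atoms and its bodies:
$$\mathsf{var}(\Pi)=\mathsf{atom}(\Pi)\cup\mathsf{body}(\Pi),\qquad v(\Pi)=|\mathsf{var}(\Pi)|.$$
The *external bodies* of a set $U$ of atoms are
$$\mathsf{eb}(U)=\{B\mid (h\leftarrow B)\in\Pi,\ h\in U,\ B^+\cap U=\emptyset\}.$$
The positive dependency graph has an edge from the head atom of each rule to each atom in the positive part of its body. A *loop* is a nonempty set $L$ of atoms such that for all $a,b\in L$ there is a nonempty path from $a$ to $b$ within $L$. The set of loops is $\mathsf{loop}(\Pi)$, and $\Pi$ is *tight* if this set is empty.

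### 2.2 The Clauses of a Program

An *entry* is $\mathbf T\phi$ or $\mathbf F\phi$ for a variable $\phi$, and $\bar e$ is the complement of the entry $e$. For default literals, put $\mathbf ta=\mathbf Ta$, $\mathbf t{\sim}a=\mathbf Fa$ and $\mathbf fl=\mathbf t\bar l$. A *clause* is a set of entries, read as a disjunction. An *assignment* gives a truth value to every variable. The value of a body need not agree with the values of its literals.

The *completion clauses* of $\Pi$ are the following.

- Each body $B$ has the short clauses $\{\mathbf FB,\mathbf tl\}$ for $l\in B$, and the long clause $\{\mathbf TB\}\cup\{\mathbf fl\mid l\in B\}$.
- Each atom $h$, whose rules have the bodies $B_1,\dots,B_m$, has the short clauses $\{\mathbf Th,\mathbf FB_i\}$ and the long clause $\{\mathbf Fh,\mathbf TB_1,\dots,\mathbf TB_m\}$.
- Each constraint $\bot\leftarrow B$ has the clause $\{\mathbf FB\}$.

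The *support clauses* are
$$\lambda(h,U)=\{\mathbf Fh\}\cup\{\mathbf TB\mid B\in\mathsf{eb}(U)\}\qquad\text{for }h\in U\subseteq\mathsf{atom}(\Pi).$$
We write $\Delta(\Pi)$ for the set of all completion and support clauses.

**Theorem 2.1 (Lin and Zhao 2004).** *A normal logic program $\Pi$ is unsatisfiable if and only if no assignment satisfies its completion clauses and all $\lambda(h,L)$ with $h\in L\in\mathsf{loop}(\Pi)$.*

### 2.3 SAT as ASP

For a set $\mathcal C$ of propositional clauses, the tight program $\mathsf{nlp}(\mathcal C)$ (Niemelä 1999) has the rules $a_x\leftarrow{\sim}\hat a_x$ and $\hat a_x\leftarrow{\sim}a_x$ for each variable $x$. For each $C\in\mathcal C$ it has an atom $c$, the constraint $\bot\leftarrow{\sim}c$, the rules $c\leftarrow a_x$ for $x\in C$, and the rules $c\leftarrow{\sim}a_x$ for $\bar x\in C$.

## 3 Proof Systems

### 3.1 Resolution

Resolution ($\mathsf{RES}$) derives $C\cup D$ from $C\cup\{e\}$ and $D\cup\{\bar e\}$. A $\mathsf{RES}$ proof is a derivation of the empty clause, and its length is its number of clauses. Extended Resolution ($\mathsf{E\text{-}RES}$) may also introduce the three clauses of $x\equiv l_1\wedge l_2$ for a new variable $x$.

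We use the standard form of implicational completeness. If a set of clauses over $w$ variables implies a non-tautological clause, then some subclause of it has a $\mathsf{RES}$ derivation of length $2^{O(w)}$.

### 3.2 ASP Tableaux

*Unit propagation* adds an entry $e$ of a clause when the complements of all other entries of that clause are present. The deduction rules of ASP Tableaux ($\mathsf{ASP\text{-}T}$) amount to unit propagation on $\Delta(\Pi)$ (see Gebser and Schaub 2006b), and we use them in this form.

In the notation of Järvisalo and Oikarinen (2008), the rules (b)–(g), (h§) and (i§) act on completion clauses, and the rules marked † and ‡ act on support clauses. We omit two inferences: deriving $\mathbf T\bot$, and applying (i†) when all external bodies are already false. In both situations unit propagation closes the branch anyway.

A set $S$ of entries is *refutable* if unit propagation from $S$ yields a complementary pair. We write $S\vdash_\Pi e$, or just $S\vdash e$, if it yields $e$ or a complementary pair. This relation is monotone and transitive.

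The *cut rule* extends a branch by the alternatives $\mathbf T\phi$ and $\mathbf F\phi$ for a variable $\phi$. A cut on a default literal means a cut on its atom. An $\mathsf{ASP\text{-}T}$ proof is thus a binary tree of cuts in which the cut entries on every branch form a refutable set, together with the deduced entries that show this. Its *length* is its number of entries. Its *cut depth* is the largest number of cuts on one branch. Since no entry needs to be deduced twice on a branch, a proof with $c$ cuts can be written with length polynomial in $c$ and $v(\Pi)$.

### 3.3 Extended ASP Tableaux

The *extension rule* adds one rule $p\leftarrow B$, where $p$ is a new atom and $B$ is a set of default literals over the atoms already present. It is *elementary* if $B=\{l_1,l_2\}$, where possibly $l_1=l_2$. An *extension* $E$ of $\Pi$ is a set of rules obtained by repeated use of this rule. Note that $\Delta(\Pi)\subseteq\Delta(\Pi\cup E)$.

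An $\mathsf{E\text{-}ASP\text{-}T}$ proof for $\Pi$ is an $\mathsf{ASP\text{-}T}$ proof for $\Pi\cup E$, for some extension $E$. Its length includes $|E|$.

**Definition 3.1.** For an unsatisfiable program $\Pi$, the *cut complexity* $\mathsf{cuts}(\Pi)$ is the least number of cuts in an $\mathsf{E\text{-}ASP\text{-}T}$ proof for $\Pi$.

Järvisalo and Oikarinen define the system by the elementary rule, and also admit a general rule that gives a new atom several bodies of any length. Our rule lies between the two. Hence our lower bounds apply to the elementary rule, and our upper bounds apply to the general one. Theorems 5.3 and 5.4 hold for all three versions.

We build extensions from gates. For default literals $l$ and $l'$, we write $l\wedge l'$ for a new atom $p$ with the rule $p\leftarrow l,l'$, and $l\vee l'$ for the complement of $\bar l\wedge\bar l'$. Longer conjunctions and disjunctions are formed by nesting. Deduction then treats a conjunction as follows, and a disjunction dually.

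- If all inputs are true, it is true, and conversely.
- If some input is false, it is false.
- If it is false and all inputs but one are true, the remaining input is false.

Every entry $e$ can be named by a default literal $[e]$. Put $[\mathbf Ta]=a$ for an atom $a$. For a body $B$, add a rule $p_B\leftarrow B$ and put $[\mathbf TB]=p_B$. Let $[\mathbf F\phi]$ be the complement of $[\mathbf T\phi]$. Then $e$ and $\mathbf t[e]$ can be deduced from each other.

## 4 Merging Cuts

In this section we show that a case distinction has to be paid for only once. We then use this to replay resolution proofs.

### 4.1 Repeated Case Distinctions

**Definition 4.1.** A *split* is a finite binary tree of cuts. Its *cases* are the sets of entries on its branches. For a set $\Sigma$ of splits, $\|\Sigma\|$ is their total number of cases.

Consider a sequence of lemmas, each proved either by refuting its negation or by deducing it in all cases of a split. The second kind of step is a form of Stålmarck's dilemma rule (Sheeran and Stålmarck 2000). Carried out in order, every step costs at least one cut.

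Instead, we branch on the question of which split is responsible for the first false lemma. This question is expressed by a decision list (Rivest 1987), along which deduction can advance one lemma at a time.

**Lemma 4.2.** *Let $l_1,\dots,l_s$, with $s\ge1$, be default literals of a program $\Pi$, and put $L_i=\{\mathbf tl_1,\dots,\mathbf tl_{i-1}\}$. Let $\Sigma$ be a set of splits of depth at most $\delta$. Suppose that $L_{s+1}$ is refutable, and that each index $i\le s$ is given one of the following two types.*

*(i) It is direct, and $L_i\cup\{\mathbf fl_i\}$ is refutable.*

*(ii) It belongs to one split $\sigma\in\Sigma$, and $L_i\cup K\vdash\mathbf tl_i$ for every case $K$ of $\sigma$.*

*If $k$ indices are direct, then $\Pi$ has an $\mathsf{E\text{-}ASP\text{-}T}$ proof with at most $k+\|\Sigma\|$ cuts and cut depth at most $\lceil\log_2(k+|\Sigma|)\rceil+\delta+1$. Its extension consists of $O(s(k+|\Sigma|))$ elementary rules.*

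*Proof.* We define $k+|\Sigma|$ literals, called *selectors*. The selector of a direct index $i$ is $l_1\wedge\dots\wedge l_{i-1}\wedge\bar l_i$. The selector of a split $\sigma$ is $d_{\sigma,1}$, where $d_{\sigma,s+1}$ is an arbitrary literal and
$$d_{\sigma,i}=\begin{cases}\bar l_i\vee d_{\sigma,i+1}&\text{if $i$ belongs to }\sigma,\\ l_i\wedge d_{\sigma,i+1}&\text{otherwise.}\end{cases}$$
Let $D$ be the disjunction of all selectors, nested as a balanced tree.

First cut on $D$. Below $\mathbf tD$, find a true selector by binary search: given $\mathbf t(D'\vee D'')$, a cut on $D'$ yields $\mathbf tD'$ in one branch and $\mathbf tD''$ in the other. Up to this point there are $k+|\Sigma|$ cuts. In the branch that reaches the selector of $\sigma$, append $\sigma$. A split has one cut fewer than it has cases, so the total is $k+\|\Sigma\|$. The depth and the size of the extension are as stated. It remains to refute the three kinds of branches.

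(a) *The selector of a direct index $i$ is true.* We deduce $L_i\cup\{\mathbf fl_i\}$, which is refutable.

(b) *The selector of $\sigma$ is true, and the branch contains a case $K$ of $\sigma$.* We deduce $L_i$ and $\mathbf td_{\sigma,i}$ by induction on $i$. If $i$ belongs to $\sigma$, then $L_i\cup K\vdash\mathbf tl_i$, and $\mathbf t(\bar l_i\vee d_{\sigma,i+1})$ then gives $\mathbf td_{\sigma,i+1}$. Otherwise both entries follow from $\mathbf t(l_i\wedge d_{\sigma,i+1})$. We arrive at the refutable set $L_{s+1}$.

(c) *The branch contains $\mathbf fD$.* All selectors are then false. We deduce $L_i$ and $\mathbf fd_{\sigma,i}$ for all $\sigma\in\Sigma$ by induction on $i$. If $i$ is direct, its false selector and $L_i$ give $\mathbf tl_i$. If $i$ belongs to $\sigma$, then $\mathbf f(\bar l_i\vee d_{\sigma,i+1})$ gives $\mathbf tl_i$ and $\mathbf fd_{\sigma,i+1}$. For every split $\sigma'$ to which $i$ does not belong, $\mathbf tl_i$ and $\mathbf f(l_i\wedge d_{\sigma',i+1})$ give $\mathbf fd_{\sigma',i+1}$. Again we arrive at $L_{s+1}$. ∎

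**Example 4.3.** Suppose that the odd-numbered lemmas are proved by a cut on $x$, and the even-numbered ones by a cut on $y$. The two selectors are
$$\bar l_1\vee(l_2\wedge(\bar l_3\vee(l_4\wedge\cdots)))\qquad\text{and}\qquad l_1\wedge(\bar l_2\vee(l_3\wedge(\bar l_4\vee\cdots))).$$
If the first is true, it supplies the even-numbered lemmas, and one cut on $x$ supplies all the others. The second works in the same way with $y$. If both are false, they supply the lemmas in turn. The proof has four cuts for any number of lemmas.

### 4.2 Replaying Resolution Proofs

We next describe two ways of paying for many initial clauses of a resolution proof at once.

**Definition 4.4.** A *trail* of $\Pi$ is a finite sequence $(e_1,e_2,\dots)$ of entries over $\mathsf{var}(\Pi)$, each marked as *assumed* or *implied*. With $A_q$ the set of assumed entries before position $q$, we require $A_q\vdash_\Pi e_q$ for every implied $e_q$. The *clauses of the trail* are
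$$\{\bar e\mid e\in A_q\}\cup\{e_q\}\qquad\text{for the implied entries }e_q.$$
A split *settles* a clause $C$ if for each of its cases $K$ there is $e\in C$ with $K\vdash e$. It *decides* a variable $\phi$ if it settles $\{\mathbf T\phi,\mathbf F\phi\}$.

**Example 4.5.** Let $C$ be a nonempty clause such that $\{\bar e\mid e\in C\}$ is refutable. Then $C$ is a clause of a trail: assume these complements, and then list one entry of $C$ as implied. This applies to every clause of $\Delta(\Pi)$. Moreover, for a fixed $U$, all the clauses $\lambda(h,U)$ belong to a single trail. It assumes $\mathbf FB$ for all $B\in\mathsf{eb}(U)$, and then lists $\mathbf Fh$ for all $h\in U$.

The next proof uses the familiar reading of a resolution proof as a branching program (see Krajíček 1995).

**Lemma 4.6.** *Let $k$ trails and a set $\Sigma$ of splits of depth at most $\delta$ be given for a program $\Pi$. Let $\pi$ be a $\mathsf{RES}$ proof of length $s$ over $\mathsf{var}(\Pi)$ such that*

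*(i) each initial clause is a clause of one of the trails or is settled by a split in $\Sigma$, and*

*(ii) each variable of $\pi$ is decided by a split in $\Sigma$.*

*Then $\Pi$ has an $\mathsf{E\text{-}ASP\text{-}T}$ proof with at most $k+\|\Sigma\|$ cuts and cut depth at most $\lceil\log_2(k+|\Sigma|)\rceil+\delta+1$. Its length is polynomial in $s$, $k$, $\|\Sigma\|$ and $v(\Pi)$. If all variables of $\pi$ are atoms, only the elementary extension rule is used.*

*Proof.* Let $\pi=(C_1,\dots,C_s=\emptyset)$, with no initial clause repeated. Name the entries over the variables of $\pi$ as in Section 3.3. This is the only step that may need non-elementary rules. By (i) the initial clauses are nonempty, so some entry $e_0$ occurs in $\pi$. Put $\top=[e_0]\vee[\bar e_0]$, and let an empty disjunction stand for $\bar\top$.

Put $r_s=\top$. For $i=s-1,\dots,1$ put
$$r_i=\bigvee_{(j,e)}\bigl(r_j\wedge[\bar e]\bigr),$$
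where $(j,e)$ ranges over the inferences of clauses $C_j$ in which $C_i$ is the premise with the resolved entry $e$. Informally, $r_i$ says that the path of falsified clauses starting at $C_s$ reaches $C_i$. We claim that
$$\{\mathbf t\top,e\}\vdash\mathbf fr_i\qquad\text{for all }e\in C_i.\tag{1}$$
This follows by downward induction on $i$, and is vacuous for $i=s$. Consider a disjunct $r_j\wedge[\bar e']$ of $r_i$. Either $e=e'$, and its second input is false, or $e\in C_j$, and its first input is false by induction.

Attach each initial clause that is not settled to one trail position at which it arises. From each trail delete the implied entries with no attached clause, the repetitions of assumed entries, and everything after the last attached clause. All remaining entries are over variables of $\pi$. For a trail $\theta=(e_1,\dots,e_m)$, put $R_{\theta,m+1}=\bar\top$ and
$$R_{\theta,q}=\begin{cases}r_i\vee R_{\theta,q+1}&\text{if $C_i$ is attached to position }q,\\ R_{\theta,q+1}&\text{if $e_q$ is assumed.}\end{cases}$$
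For each entry $e$ that is assumed in some trail, put
$$g_e=[e]\vee\bigwedge\{\bar R_{\theta,q}\mid e\text{ is assumed at position $q$ of }\theta\}.$$

We apply Lemma 4.2 to the extended program and the following literals, in this order.

1. The literal $\top$. It belongs to a split that decides the variable of $e_0$.

2. Each $g_e$. It belongs to a split that decides the variable of $e$. In a case that yields $e$, the first disjunct is true. Consider a case that yields $\bar e$. If $e$ is assumed at position $q$ of $\theta$, then every clause attached to a later position of $\theta$ contains $\bar e$. By (1), all disjuncts of $R_{\theta,q}$ are false. Hence the second disjunct of $g_e$ is true.

3. Each $\bar R_{\theta,1}$. These are the direct indices. From $\mathbf tR_{\theta,1}$ we deduce $\mathbf tR_{\theta,q}$ and $e_1,\dots,e_{q-1}$ by induction on $q$. If $e_q$ is assumed, then $\mathbf tR_{\theta,q}$ falsifies the second disjunct of $g_{e_q}$, so $\mathbf tg_{e_q}$ gives $e_q$. If $e_q$ is implied, it follows from $A_q$. It lies in the attached clause $C_i$, so (1) gives $\mathbf fr_i$, and $\mathbf tR_{\theta,q+1}$ follows. At the end we obtain $\mathbf f\top$, which contradicts the first lemma.

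4. Each $\bar r_i$ for a settled initial clause $C_i$. By (1), it belongs to a split that settles $C_i$. From now on $\mathbf fr_i$ can be deduced for every initial clause, since for the attached ones it follows from step 3.

5. Each $\bar r_j$ for a derived clause $C_j$, in increasing order of $j$. It belongs to a split that decides the variable resolved on. Let $e$ and $\bar e$ be the resolved entries. The literals $r_i$ of both premises are already false, so $r_j\wedge[\bar e]$ and $r_j\wedge[e]$ are false. Each case yields $e$ or $\bar e$, and hence $\mathbf fr_j$.

The last literal is $\bar r_s=\bar\top$, so the whole sequence is refutable. There are at most $k$ direct indices, and polynomially many gates and lemmas. Lemma 4.2 gives the claim. ∎

## 5 Cut Complexity

In this section we

- characterize cut complexity up to an additive linear term,
- derive linear upper bounds and a simulation of Extended Resolution,
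- determine the cut complexity of the pigeonhole principle asymptotically, and
- draw consequences for program simplification and clause learning.

### 5.1 A Characterization by Trails

A trail *catches* an assignment if the assignment falsifies one of its clauses. For an unsatisfiable program $\Pi$, let $\tau(\Pi)$ be the least number of trails of $\Pi$ that together catch every assignment on $\mathsf{var}(\Pi)$. This number exists by Theorem 2.1 and Example 4.5. Its definition involves no extension, and it does not require any proof that the trails catch everything.

**Theorem 5.1.** *For every unsatisfiable normal logic program $\Pi$,*

*(i) $\mathsf{cuts}(\Pi)\le\tau(\Pi)+2v(\Pi)$, and*

*(ii) $\mathsf{cuts}(\Pi)\ge\tau(\Pi)-1$.*

*Proof.* (i): The clauses of $\tau(\Pi)$ suitable trails are unsatisfiable, so they have a $\mathsf{RES}$ proof. Apply Lemma 4.6 with one split for each variable, consisting of a single cut on it.

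(ii): Take a proof for $\Pi\cup E$ with $c$ cuts. We build one trail of $\Pi$ from each of its $c+1$ branches.

List the cut entries of the branch. Then list the results of unit propagation in $\Pi\cup E$ one at a time, using a support clause only when the completion clauses yield nothing new. This list contains a complementary pair. Let $u_1,\dots,u_m$ be its subsequence of entries over $\mathsf{var}(\Pi)$. The trail is built in stages $j=0,\dots,m$. Stage $j$ lists as implied all entries $e$ over $\mathsf{var}(\Pi)$ with $\{u_1,\dots,u_j\}\vdash_\Pi e$, and then assumes $u_{j+1}$ if $j<m$.

Let $\alpha$ be an assignment on $\mathsf{var}(\Pi)$. Extend it to $\alpha^*$ by going through the rules $p\leftarrow B$ of $E$ in order. If $B$ has no value yet, it gets the value of the conjunction of its literals. Then $p$ gets the value of $B$. Thus $\alpha^*$ satisfies the completion clauses of all variables outside $\mathsf{var}(\Pi)$.

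Some branch has all its cut entries true under $\alpha^*$. We claim that its trail catches $\alpha$. Let $e^*$ be the first entry in the list of this branch that is false under $\alpha^*$. Let $S$ be the set of entries before $e^*$, and let $S_0=\{u_1,\dots,u_j\}$ be the part of $S$ over $\mathsf{var}(\Pi)$. If the trail does not catch $\alpha$, then
$$\alpha\text{ satisfies every entry $e$ over $\mathsf{var}(\Pi)$ with }S_0\vdash_\Pi e.\tag{2}$$
In particular, $S_0$ is not refutable in $\Pi$.

The entry $e^*$ was propagated by a clause that $\alpha^*$ falsifies. By (2), this clause is not in $\Delta(\Pi)$. By the choice of $\alpha^*$, it is not a completion clause of a new variable. So it is a support clause $\lambda(h,U)$ of $\Pi\cup E$, and $S$ is closed under propagation on completion clauses. Under $\alpha^*$ the atom $h$ is true, and all bodies in $\mathsf{eb}(U)$ are false.

Put $U_0=U\cap\mathsf{atom}(\Pi)$. The rules with heads in $U_0$ are rules of $\Pi$, so $\mathsf{eb}(U_0)\subseteq\mathsf{eb}(U)\cap\mathsf{body}(\Pi)$. Order the atoms by their time of introduction, with those of $\Pi$ first. There are two cases.

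(a) $e^*=\mathbf Fh$. Then $S_0$ contains $\mathbf FB$ for all $B\in\mathsf{eb}(U_0)$. Hence $S_0$ yields $\mathbf Fa$ for all $a\in U_0$, and $\mathbf FB$ for all $B\in\mathsf{body}(\Pi)$ with $B^+\cap U_0\ne\emptyset$. By (2), these atoms and bodies are false under $\alpha$.

Let $p$ be the first atom of $U$ that is true under $\alpha^*$. It is a new atom, so its only body $B$ is true, and therefore not external. Thus $B^+$ contains an atom $a\in U$, which precedes $p$ and so is false. If $B\notin\mathsf{body}(\Pi)$, then $B$ is false by the definition of $\alpha^*$. If $B\in\mathsf{body}(\Pi)$, then $a\in U_0$, and $B$ is false by the previous paragraph. Both alternatives contradict the truth of $B$.

(b) $e^*=\mathbf TB_0$ for some $B_0\in\mathsf{eb}(U)$. Then $S$ contains $\mathbf Th$, and it contains $\mathbf FB$ for all other $B\in\mathsf{eb}(U)$. Let $p$ be the first atom of $U$ with $\mathbf Tp\in S$.

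Suppose that $p$ is new, with body $B$. By closure $\mathbf TB\in S$, so $B$ is true under $\alpha^*$ and is not external. By closure again, $\mathbf Ta\in S$ for some $a\in B^+\cap U$, contrary to the choice of $p$.

Hence $p\in U_0$. Every entry of $\lambda(p,U_0)\in\Delta(\Pi)$ other than $e^*$ now has its complement in $S_0$. If $e^*$ occurs in this clause, then $S_0\vdash_\Pi e^*$. Otherwise $S_0$ is refutable in $\Pi$. Both alternatives contradict (2).

So the $c+1$ trails catch every assignment. ∎

### 5.2 Linear Bounds and the Relationship with Extended Resolution

The short completion clauses need no trails, which gives an explicit bound.

**Theorem 5.2.** *Let $\Pi$ be an unsatisfiable normal logic program and $v=v(\Pi)$. Then $\mathsf{cuts}(\Pi)\le3v+|\mathsf{loop}(\Pi)|$. If $\Pi$ is tight, it has an $\mathsf{E\text{-}ASP\text{-}T}$ proof with at most $3v$ cuts and cut depth at most $\lceil\log_2v\rceil+3$.*

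*Proof.* Let $\Sigma$ consist of the single cuts on the $v$ variables, so that $\|\Sigma\|=2v$. The cut on a variable settles its short clauses, and the cut on a constraint body $B$ also settles $\{\mathbf FB\}$. By Example 4.5, one trail for each variable provides the long clauses, and one trail for each loop provides its support clauses. By Theorem 2.1 these clauses have a $\mathsf{RES}$ proof. Apply Lemma 4.6 with $k=v+|\mathsf{loop}(\Pi)|$ and $\delta=1$. ∎

The extension here may be exponentially large, because the $\mathsf{RES}$ proof may be. When a short proof exists, it stays short. The next theorem strengthens Theorem 5.1(ii) of Järvisalo and Oikarinen (2008), whose construction uses $s-1$ cuts.

**Theorem 5.3.** *Let $\mathcal C$ be a set of $m$ nonempty clauses over $n$ variables. Suppose that $\mathcal C$ has an $\mathsf{E\text{-}RES}$ proof of length $s$ with $w$ extension variables. Then $\mathsf{nlp}(\mathcal C)$ has an $\mathsf{E\text{-}ASP\text{-}T}$ proof with at most $m+2n+3w$ cuts. This proof uses only the elementary extension rule, and its length is polynomial in $s$ and the size of $\mathcal C$.*

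*Proof.* Write $a_{\bar x}$ for ${\sim}a_x$. For each definition $x\equiv l_1\wedge l_2$, add the rule $a_x\leftarrow a_{l_1},a_{l_2}$, as in the original simulation. Read each literal $l$ of the given proof as the entry $\mathbf ta_l$.

Let $\Sigma$ consist of the single cuts on the $n+w$ atoms $a_x$. The cut on $a_x$ settles the two binary clauses defining $x$. The third defining clause is a clause of a trail by Example 4.5. So is each $C\in\mathcal C$: the complements of its entries falsify all bodies of $c$, which violates $\bot\leftarrow{\sim}c$. Lemma 4.6 gives $(m+w)+2(n+w)$ cuts. ∎

In particular, every $\mathsf{RES}$ proof, tree-like or not, can be simulated in polynomial length with $m+2n$ cuts.

### 5.3 The Pigeonhole Principle

We consider the program $\mathrm{PHP}^{n+1}_n$ used by Järvisalo and Oikarinen. For pigeons $i,i'\in\{1,\dots,n+1\}$ with $i<i'$, and holes $j\in\{1,\dots,n\}$, it has the rules
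$$\bot\leftarrow{\sim}p_{i,1},\dots,{\sim}p_{i,n}.\qquad\bot\leftarrow p_{i,j},p_{i',j}.\qquad p_{i,j}\leftarrow{\sim}p'_{i,j}.\qquad p'_{i,j}\leftarrow{\sim}p_{i,j}.$$
This program has $\Theta(n^3)$ bodies, so Theorem 5.2 gives a cubic bound. Larger splits do better.

**Theorem 5.4.** *Let $n\ge2$.*

*(i) Every $\mathsf{E\text{-}ASP\text{-}T}$ proof for $\mathrm{PHP}^{n+1}_n$ has at least $n^2-4n$ cuts.*

*(ii) For each integer $b$ with $1\le b\le n$, there is an $\mathsf{E\text{-}ASP\text{-}T}$ proof for $\mathrm{PHP}^{n+1}_n$ with at most $n^2+O(n^2/b)$ cuts and length $2^{O(b)}n^{O(1)}$. It uses only the elementary extension rule.*

Taking $b=n$ gives $\mathsf{cuts}(\mathrm{PHP}^{n+1}_n)=n^2\pm O(n)$. Taking $b=\lceil\log_2n\rceil$ gives a proof of polynomial length with $n^2+O(n^2/\log n)$ cuts.

*Proof of Theorem 5.4 (i).* A surjection $\mu$ from pigeons to holes has exactly one *collision*, that is, one triple $(i,i',j)$ with $i<i'$ and $\mu(i)=\mu(i')=j$. Define an assignment $\alpha_\mu$ as follows. An atom $p_{x,y}$ is true if and only if $\mu(x)=y$, and $p'_{x,y}$ has the opposite value. A body with one literal has the value of that literal. All constraint bodies are false, including that of the collision.

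The only completion clause that $\alpha_\mu$ falsifies is
$$C_\mu=\{\mathbf T\{p_{i,j},p_{i',j}\},\ \mathbf Fp_{i,j},\ \mathbf Fp_{i',j}\}.$$
No atom has a positive literal in its body. So every support clause $\lambda(h,U)$ contains the long clause of $h$, and is satisfied.

Suppose that $k$ trails catch all the assignments $\alpha_\mu$. Expand each trail into a list by running unit propagation to a fixpoint, one entry at a time, at the start and again after each assumed entry. Let $(i_1,j_1),(i_2,j_2),\dots$ be the distinct pairs $(i,j)$ for which $\mathbf Tp_{i,j}$ is in this list, in order of first occurrence.

Suppose that the trail catches $\alpha_\mu$ at position $q$. Then $A_q$ is true under $\alpha_\mu$, but the initial part of the list generated from $A_q$ contains a false entry. The first false entry is therefore propagated by a clause that $\alpha_\mu$ falsifies, which must be $C_\mu$. So $\mathbf Tp_{i,j}$ or $\mathbf Tp_{i',j}$ occurs before the first false entry. Hence there is $y\ge1$ such that
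$$\mu(i_1)=j_1,\ \dots,\ \mu(i_y)=j_y,\quad\text{and $j_y$ is the hole of the collision.}\tag{3}$$

Call a pair *leading* if it is the first pair of one of the $k$ trails. For each hole $j$, list in increasing order the pigeons $i$ for which $(i,j)$ is not leading. Let $Z$ be the set of triples $(i,i',j)$ in which $i$ and $i'$ are consecutive in the list of $j$. Then
$$|Z|\ge n(n+1)-k-n=n^2-k,$$
and each pigeon–hole pair lies in at most two triples of $Z$. Each triple is the collision of exactly $(n-1)!$ surjections.

Fix a trail. We count the surjections with collision in $Z$ that it catches, according to the least $y$ satisfying (3). The pair $(i_y,j_y)$ lies in the collision, so it is not leading, and $y\ge2$. It leaves at most two choices for the collision. By the minimality of $y$, the earlier pairs fix the holes of $y-1$ of the other $n-1$ pigeons. Hence $y\le n$, and the trail catches at most
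$$2\sum_{y=2}^n(n-y)!\le4\,(n-2)!$$
of these surjections.

It follows that $(n^2-k)(n-1)!\le4k\,(n-2)!$, and so
$$k\ge\frac{n^2(n-1)}{n+3}>n^2-4n.$$
Thus $\tau(\mathrm{PHP}^{n+1}_n)\ge n^2-4n+1$, and Theorem 5.1(ii) completes the proof. ∎

The upper bound counts pigeons with binary adders. Counting by circuits in propositional proofs of the pigeonhole principle goes back to Buss (1987). Here we count only after every $b$ holes, and use one split for all the gates that depend on a single hole.

*Proof of Theorem 5.4 (ii).* Partition the holes into blocks $H_1,\dots,H_g$ of size at most $b$, where $g=\lceil n/b\rceil$. Arrange the pigeons as the leaves of a binary tree by repeated halving. We identify a node $u$ with its set of pigeons, call its children $u'$ and $u''$, and call the root $\rho$. Default literals are read as numbers in $\{0,1\}$. We add the following gates.

- For each hole $j$, put $o_{\{i\},j}=p_{i,j}$ and $o_{u,j}=o_{u',j}\vee o_{u'',j}$.
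- For each pigeon $i$ and $1\le z\le g$, put $q_{i,z}=q_{i,z-1}\vee\bigvee_{j\in H_z}p_{i,j}$, where $q_{i,0}$ is omitted.
- For $1\le z\le g$, let $N_{\{i\},z}$ be the one-bit number $q_{i,z}$. Let $N_{u,z}$ be the output of a ripple-carry adder with inputs $N_{u',z}$ and $N_{u'',z}$.

There are $O(n/2^h)$ nodes of height $h$, and the adder at such a node has $O(h)$ gates. So there are $O(ng)$ adder gates in total.

We next choose splits and trails. For each hole $j$, take the split that cuts on $p_{1,j},\dots,p_{n+1,j}$ in turn, continuing only in the false branch. It has $n+2$ cases. In each case, deduction assigns all atoms $p_{i,j}$ of this hole, with at most one of them true, and then evaluates all $o_{u,j}$. So this split decides these variables, and it settles the clauses that express the integer equations
$$o_{u,j}=o_{u',j}+o_{u'',j}.\tag{4}$$

For each adder gate and each $q_{i,z}$, take a single cut and one trail. Here $q_{i,z}$ is viewed as one disjunction, and its inner gates are not used in the resolution proof. The cut settles the binary defining clauses, and the trail provides the remaining defining clause. Finally, $\mathbf fq_{i,g}$ is refutable by the constraint of pigeon $i$. So $n+1$ further trails provide the unit clauses $\{\mathbf tq_{i,g}\}$. Altogether,
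$$k+\|\Sigma\|=n(n+2)+O(ng)=n^2+O(n^2/b).$$

It remains to give a $\mathsf{RES}$ proof from these clauses. Say that a statement is *derived* once we have derived clauses over its variables that imply it. Suppose that a statement follows from derived statements, and that together they involve $O(b+\log n)$ variables. By implicational completeness, it can then be derived in $2^{O(b)}n^{O(1)}$ steps. Each of the following $O(ng)$ steps is of this kind.

First, with $N_{u,0}=0$, derive
$$N_{u,z}\le N_{u,z-1}+\sum_{j\in H_z}o_{u,j}\tag{5}$$
for all $u$ and $z$, from the leaves upwards. At a leaf $\{i\}$ it follows from the definition of $q_{i,z}$. At an inner node it follows from (5) for the two children, the adders at $u$ for $z$ and $z-1$, and the equations (4) for $j\in H_z$.

Second, derive $N_{\rho,z}\le|H_1|+\dots+|H_z|$ from (5), by induction on $z$. In particular, $N_{\rho,g}\le n$.

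Third, derive $N_{u,g}=|u|$ from the leaves upwards, using the unit clauses and the adders. This gives $N_{\rho,g}=n+1$, and the empty clause follows.

The resulting proof has length $2^{O(b)}n^{O(1)}$. All its variables are atoms decided by $\Sigma$, so Lemma 4.6 applies. ∎

**Remark 5.5.** Part (i) also holds when a new atom may have several bodies. Extend $\alpha_\mu$ as in the proof of Theorem 5.1(ii), giving each new atom the disjunction of the values of its bodies. Every true atom then has a true body whose positive atoms are true and were introduced earlier. Applying this to the first true atom of a set $U$ shows that all support clauses hold. Cases (a) and (b) of that proof therefore do not arise, and the $c+1$ trails catch every $\alpha_\mu$. The counting argument uses no other assignments.

### 5.4 Program Simplification and Cut Complexity

Järvisalo and Oikarinen show that removing redundant rules can make proofs exponentially longer. For the number of cuts, Theorem 5.1 bounds this loss independently of how many rules are removed.

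**Theorem 5.6.**

*(i) Let $E$ be an extension of $\Pi$, with one rule for each new atom. If $\Pi\cup E$ has an $\mathsf{ASP\text{-}T}$ proof with $c$ cuts, then $\Pi$ has an $\mathsf{ASP\text{-}T}$ proof of cut depth at most $c$, and hence with fewer than $2^c$ cuts.*

*(ii) There is an infinite family of unsatisfiable tight programs $\Pi_n$ of size $O(n)$ such that $\mathsf{cuts}(\Pi_n)=\Theta(n)$, while every $\mathsf{ASP\text{-}T}$ proof for $\Pi_n$ has $2^{\Omega(n)}$ cuts.*

*Proof.* (i): By Theorem 5.1(ii), some $c+1$ trails of $\Pi$ catch all assignments. We grow a tableau for $\Pi$. Consider a branch whose cut entries are not refutable, and let $S$ be their closure under deduction. Call a trail *alive* if it catches an assignment satisfying $S$.

Suppose that a trail catches such an assignment at position $q$. Then $e_q\notin S$, and so $A_q\not\subseteq S$. Call the first assumed entry outside $S$ the *next entry* of the trail. Every assignment that satisfies $S$ and is caught by the trail makes its next entry true. In particular, $S$ does not assign the variable of that entry.

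Two alive trails must have complementary next entries. Otherwise some assignment satisfying $S$ would make all next entries false, and no trail would catch it. Cut on the variable of these two entries. In each new branch one of the two trails is no longer alive, and no trail becomes alive again. Since every cut requires two alive trails, a branch has at most $c$ cuts.

(ii): Urquhart (1987) gives unsatisfiable clause sets $\mathcal C_n$ of size $O(n)$ all of whose $\mathsf{RES}$ proofs have length $2^{\Omega(n)}$. Let $\Pi_n=\mathsf{nlp}(\mathcal C_n)$. Substitute $x$ for $a_x$, $\bar x$ for $\hat a_x$, true for each clause atom, and for each body the value of its only literal. Every completion clause becomes true, tautological, or a clause of $\mathcal C_n$. Hence $\mathsf{RES}$ proofs for the completion also have length $2^{\Omega(n)}$.

On tight programs, tree-like resolution on the completion polynomially simulates $\mathsf{ASP\text{-}T}$ (Järvisalo and Oikarinen 2008, Theorem 3.2). So $\mathsf{ASP\text{-}T}$ proofs for $\Pi_n$ have length $2^{\Omega(n)}$, and therefore $2^{\Omega(n)}$ cuts. Part (i) now gives $\mathsf{cuts}(\Pi_n)=\Omega(n)$, and Theorem 5.2 gives $\mathsf{cuts}(\Pi_n)=O(n)$. ∎

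Part (ii) shows that, for tight programs, the number of cuts in Theorem 5.2 is optimal up to a constant factor. It follows that the cut depth is optimal up to an additive constant.

### 5.5 Clause Learning

The clauses learned by a conflict-driven solver can be checked by unit propagation (Goldberg and Novikov 2003). Call a sequence $C_1,\dots,C_c$ of nonempty clauses a *learning proof* for a program $P$ if, with $C_{c+1}=\emptyset$, the following holds for all $i\le c+1$: unit propagation on $\Delta(P)\cup\{C_1,\dots,C_{i-1}\}$ from $\{\bar e\mid e\in C_i\}$ yields a complementary pair.

The standard translations between such proofs and trees of cuts preserve our measure exactly (compare Finger and Gabbay 2007).

**Proposition 5.7.** *For an unsatisfiable program $\Pi$, the least number of clauses in a learning proof for $\Pi\cup E$, over all extensions $E$, is $\mathsf{cuts}(\Pi)$.*

*Proof.* A learning proof with no clauses is a proof with no cuts. Given one with $c\ge1$ clauses, put $l_i=\bigvee_{e\in C_i}[e]$. From $\mathbf fl_i$ we deduce the complements of the entries of $C_i$. From $\mathbf tl_i$, deduction imitates unit propagation on $C_i$. So Lemma 4.2 applies with all indices direct, and gives $c$ cuts.

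Conversely, take a proof with $c$ cuts. To a cut on $\phi$, with the cut entries $K$ above it, associate the clause $\{\bar e\mid e\in K\}\cup\{\mathbf F\phi\}$. Traverse the tree depth first, with $\mathbf T$ before $\mathbf F$, and list this clause when the subtree below $\mathbf T\phi$ is finished.

To check the clause, start from $K\cup\{\mathbf T\phi\}$ and follow the path through that subtree which always takes the $\mathbf F$ branch. The clauses of the cuts on this path have already been listed, and they propagate its entries one after another. The branch so obtained is refutable. The same argument, started at the root, checks $C_{c+1}$. ∎

Our bounds on cut complexity thus also bound the number of learned clauses. For every unsatisfiable set $\mathcal C$ of $m$ nonempty clauses over $n$ variables, some extension of $\mathsf{nlp}(\mathcal C)$ has a learning proof with at most $m+2n$ clauses. Every learning proof for an extension of $\mathrm{PHP}^{n+1}_n$ has at least $n^2-4n$ clauses. This lower bound does not cover stronger ways of adding clauses, such as the RAT rule.

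Järvisalo and Oikarinen report that $\mathsf{smodels}$ refutes their extended pigeonhole program with no decisions. This is consistent with Theorem 5.4, because each failed literal found by lookahead is a cut that the solver does not count as a decision.

## 6 Conclusions

With one defining rule for each new atom, the least number of cuts in Extended ASP Tableaux is determined, up to an additive linear term, by a covering problem on the original program. It is at most linear for tight programs, and it is $n^2\pm O(n)$ for the pigeonhole program. Redundant rules can therefore move all but linearly many decisions of a resolution proof into propagation, at polynomial cost. A drop in the number of decisions after adding such rules is, on its own, no evidence that a program has become easier.

Two questions remain open. The first is whether the term $3w$ in Theorem 5.3 can be removed while the length stays polynomial, which would give a simulation of Extended Resolution with a number of cuts linear in the input alone. The second is whether $\mathsf{cuts}(\Pi)$ is bounded by a polynomial in $\tau(\Pi)$ alone. The proof of Theorem 5.6 gives only an exponential bound of this kind.
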